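# A Short Regret Analysis for Generalized Linear Bandits with Memory

Claude

*Autonomous unpublished manuscript*

## Abstract

We give a short proof of the main theorem of Ann et al. (2026) on generalized linear bandits with memory. The theorem states that, apart from the cost of its warm-up phase, the algorithm GLBM-SCB has regret $\widetilde O(\sqrt{mT}+d\sqrt T+\sqrt\kappa\,d^2m^{1/4}T^{1/4}+\kappa d^2)$. Here $T$ is the horizon, $m$ the memory length, $d$ the dimension, and $\kappa$ the largest inverse slope of the link function. We analyze the same algorithm under the same assumptions. The regret of each block is bounded through one scalar, and one determinant inequality sums these bounds. The argument needs no auxiliary Gram matrices, eigenvalue perturbation bounds, or value functions. It also shows that the rate holds without shrinking the confidence bonus.

## 1. Introduction

What a recommender shows today can change what its user wants tomorrow. Clerici et al. (2024) model this effect by a linear bandit whose parameter is transformed by a matrix built from the last $m$ actions. Their learner plans in blocks and receives feedback only when a block ends. Ann et al. (2026) extend the model to generalized linear rewards. Their algorithm, GLBM-SCB, has a $\sqrt T$ regret bound whose leading term is free of $\kappa$ and separates $m$ from $d$.

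Their proof follows the uncertainty through the interior of every block. It splits the regret into shrunken confidence widths and a safety correction. Bounding these takes three auxiliary families of Gram matrices, repeated use of the elliptical potential lemma, an eigenvalue inequality of Jin et al. (2021), and three further telescoping sums. Liu and Jia (2026) later obtained a bound that is additive in $m$, for a different algorithm based on Bellman planning and adaptive episodes. Their analysis does not cover GLBM-SCB. This leaves a question: *can the regret of GLBM-SCB be bounded without tracking how uncertainty decreases inside a block?*

We show that it can. Let $H_\tau$ be the algorithm's own information matrix before block $\tau$, let $L$ be the number of rewards it uses from each block, and put $s_\tau=\operatorname{tr}(H_\tau^{-1}(H_{\tau+1}-H_\tau))$. Up to constants and logarithms, a block played after the warm-up has regret at most

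$$\min\big\{\sqrt{dLs_\tau}+\kappa d\,s_\tau,\ \ d\sqrt{\kappa L}\big\}.$$

The same block multiplies $\det H_\tau$ by at least $1+s_\tau$, so $\sum_\tau\min\{1,s_\tau\}=\widetilde O(d)$. The three expressions above then sum to the three estimation terms of the theorem. Our contributions are as follows.

- We prove the theorem of Ann et al. in its formal form, with explicit constants (Theorem 1). The complete regret analysis is in Section 3.2.3.
- We show that the same bound holds for an ordinary, unshrunken bonus. The warm-up alone separates $m$ from $d$.
- We recover their result for linear rewards in a few lines (Section 3.1).

The determinant inequality is a standard tool, whose sources we give in Appendix A. Our contribution is the observation that it suffices here.

## 2. Preliminaries

**Notations.** We write $\|x\|_H=\sqrt{x^\top Hx}$, and $\|\cdot\|$ denotes the Euclidean or spectral norm. As in Ann et al. (2026), asymptotic notation treats the quantities $R,C_\theta,U,\nu,\phi$ defined below as constants, and $\widetilde O$ also hides logarithms.

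### 2.1 Generalized Linear Bandits with Memory

Fix $m\ge1$ and $\gamma\in\mathbb R$. In round $t$ the learner plays $x_t\in\mathcal X\subset\mathbb R^d$, which produces the feature

$$b_t=\Big(I+\sum_{j=1}^m x_{t-j}x_{t-j}^\top\Big)^{\gamma}x_t,\qquad x_j=0\text{ for }j\le0.$$

Given the past and $x_t$, the reward $y_t$ has density $\exp((yz-\psi(z))/\phi)$ with respect to a fixed base measure, where $z=b_t^\top\theta^*$. The log-partition function $\psi:\mathbb R\to\mathbb R$ and the dispersion $\phi>0$ are known, and $\theta^*$ is unknown. The mean reward is $\mu(z)$, where $\mu=\dot\psi$. The regret is

$$\mathrm{Reg}_T=\max_{x_1,\dots,x_T\in\mathcal X}\sum_{t=1}^T\mu(b_t^\top\theta^*)-\mathbb E\sum_{t=1}^Ty_t .$$

**Assumption 1 (Boundedness).** The set $\mathcal X$ is a closed subset of the unit ball, and $\theta^*\in\Theta:=\{\theta:\|\theta\|\le C_\theta\}$.

The memory matrix then has norm at most $R:=(m+1)^{\max\{\gamma,0\}}$. Hence every feature $b$ satisfies $\|b\|\le R$ and $|b^\top\theta|\le S:=RC_\theta$ for $\theta\in\Theta$.

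**Assumption 2 (Link function).** The function $\mu$ is twice differentiable, and $0<\dot\mu\le U$ on $[-S,S]$.

**Assumption 3 (Self-concordance).** For some $\nu>0$, $|\ddot\mu|\le\nu\dot\mu$ on $\mathbb R$.

Let $\kappa$ be the supremum of $1/\dot\mu(x^\top\theta)$ over $x\in\mathcal X$ and $\|\theta\|\le S$. We replace $\kappa$ by $\max\{\kappa,1\}$, which changes it by a factor of at most $\max\{U,1\}$. For every feature $b$ and every $\theta\in\Theta$,

$$1/\kappa\le\dot\mu(b^\top\theta)\le U,\qquad\text{and }\dot\mu\text{ is }\nu U\text{-Lipschitz on }[-S,S].\tag{1}$$

Any two mean rewards differ by at most $\rho:=\mu(S)-\mu(-S)\le2US$.

### 2.2 Reduction to Blocks

Fix $1\le L\le T-m$. Divide time into $N=\lfloor T/K\rfloor$ blocks of length $K=m+L$, and play arbitrarily in the remaining rounds. Call the positions $i=m+1,\dots,K$ of a block *scored*. All sums over $i$ run over these $L$ positions.

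The feature at a scored position depends only on the block $\mathbf x\in\mathcal X^K$, so we write it as $b_i(\mathbf x)$. Following Clerici et al. (2024), define the proxy reward

$$\tilde r(\mathbf x)=\sum_i\mu(b_i(\mathbf x)^\top\theta^*).$$

Let $\mathbf x_\tau$ be the learner's $\tau$-th block and $\mathbf x_\tau^*$ the $\tau$-th block of an optimal action sequence. Put $\Delta_\tau=\tilde r(\mathbf x^*_\tau)-\tilde r(\mathbf x_\tau)$, and note that $\Delta_\tau\le\rho L$.

**Proposition 1.** $\ \mathrm{Reg}_T\le\rho(mN+K)+\mathbb E\sum_{\tau=1}^N\Delta_\tau$.

*Proof.* Compare the two sequences round by round. The scored rounds contribute $\sum_\tau\Delta_\tau$. There are at most $mN+K$ other rounds, and each contributes at most $\rho$. ∎

## 3. Main Results

### 3.1 A Block Potential and the Case of Linear Rewards

For a regularization parameter $\lambda>0$, put $D=2d\log(1+UR^2T/\lambda)$.

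**Lemma 1 (Block potential).** Let $\lambda I=H_1\preceq\dots\preceq H_{n+1}\preceq(\lambda+UR^2T)I$, and let $s_\tau=\operatorname{tr}(H_\tau^{-1}(H_{\tau+1}-H_\tau))$. Then $\sum_{\tau\le n}\min\{1,s_\tau\}\le D$. Moreover, for all $\alpha_1,\alpha_2,M\ge0$,

$$\sum_{\tau\le n}\min\{\alpha_1\sqrt{s_\tau}+\alpha_2s_\tau,\ M\}\le\alpha_1\sqrt{nD}+(\alpha_2+M)D.$$

*Proof.* The matrix $P=H_\tau^{-1/2}(H_{\tau+1}-H_\tau)H_\tau^{-1/2}$ is positive semidefinite with trace $s_\tau$. Therefore

$$\det H_{\tau+1}/\det H_\tau=\det(I+P)\ge1+s_\tau.$$

Let $\bar s_\tau=\min\{1,s_\tau\}$. Since $\bar s_\tau\le2\log(1+s_\tau)$, we get $\sum_\tau\bar s_\tau\le2\log(\det H_{n+1}/\det H_1)\le D$.

For the second claim, each summand is at most $\alpha_1\sqrt{\bar s_\tau}+(\alpha_2+M)\bar s_\tau$: use the first entry of the minimum if $s_\tau\le1$, and the second otherwise. Now sum and apply Cauchy–Schwarz. ∎

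**Linear rewards.** As an illustration, take $\mu(z)=z$, $U=1$, and conditionally $\sigma$-sub-Gaussian noise. OFUL-memory (Clerici et al., 2024) plays the block that is optimistic over the ridge confidence ellipsoid, whose matrix $H_\tau$ is the regularized Gram matrix of the earlier scored features. By Abbasi-Yadkori et al. (2011, Theorem 2), with probability at least $1-1/T$ all these ellipsoids contain $\theta^*$, for radii at most

$$\beta=\sigma\sqrt{2\log T+d\log(1+R^2T/(d\lambda))}+\sqrt\lambda\,C_\theta.$$

On that event, $\Delta_\tau\le2\beta\sum_i\|b_i(\mathbf x_\tau)\|_{H_\tau^{-1}}\le2\beta\sqrt{Ls_\tau}$. Proposition 1 and Lemma 1 with $M=\rho L$ give

$$\mathrm{Reg}_T\le\rho(mN+K+1)+2\beta\sqrt{TD}+\rho LD.$$

For $K=\lfloor\sqrt{mT/d}\rfloor$ and $\lambda=\max\{d,R^2\}$, this is $\widetilde O(R\sqrt{mdT}+\sqrt{d\max\{d,R^2\}T})$, which is Theorem 1 of Ann et al. (2026).

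### 3.2 Generalized Linear Models

#### 3.2.1 Algorithm: GLBM-SCB

We recall the algorithm of Ann et al. Its inputs are $L$, a regularization parameter $\lambda$, a step size $\eta$, and a radius $\beta$.

**Parameter estimation.** Start from $(\theta,H)=(0,\lambda I)$. After each block, process its scored observations $(b,y)$ in order. Each one replaces $(\theta,H)$ by

$$\theta'=\operatorname*{argmin}_{\vartheta\in\Theta}\Big\{(\mu(b^\top\theta)-y)\,b^\top\vartheta+\frac1{2\eta}\|\vartheta-\theta\|^2_{H+\dot\mu(b^\top\theta)bb^\top}\Big\},\qquad H'=H+\dot\mu(b^\top\theta')\,bb^\top.\tag{2}$$

Let $(\theta_\tau,H_\tau)$ be the pair held at the start of block $\tau$.

**Information warm-up.** Let $Q(\mathbf x)=\sum_ib_i(\mathbf x)b_i(\mathbf x)^\top$, and let $\mathbf x^{\rm warm}$ maximize $\lambda_{\min}(Q(\mathbf x))$. The algorithm first plays this block $\tau_{\rm warm}$ times. Here $\tau_{\rm warm}$ is the least $k\in\{0,\dots,N\}$ with

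$$\lambda I+kQ(\mathbf x^{\rm warm})\succeq(L/d)I,\tag{3}$$

or $N$ if there is none. This number is deterministic.

**Block selection.** Let $\mathcal C_\tau=\{\theta\in\Theta:\|\theta-\theta_\tau\|_{H_\tau}\le2\beta\}$. For a candidate block $\mathbf x$, write $b_i=b_i(\mathbf x)$ and $p_i=\dot\mu(b_i^\top\theta_\tau)$. Let $p_i^+$ and $p_i^-$ be the maximum and minimum of $\dot\mu(b_i^\top\theta)$ over $\theta\in\mathcal C_\tau$. Put

$$w_i=\beta\|b_i\|_{H_\tau^{-1}},\qquad \underline H_i=H_\tau+\sum_{m<j<i}p_j^-b_jb_j^\top,\qquad f(p,w)=pw+\tfrac{\nu U}2w^2.$$

The shrunken bonus and the safety bonus are

$$\Gamma^{\rm SCB}_\tau(\mathbf x)=2\sum_if\big(p_i^+,\beta\|b_i\|_{\underline H_i^{-1}}\big)-\sum_if(p_i,w_i),$$

$$\Gamma^{\rm safe}_\tau(\mathbf x)=\beta\Big\|\sum_ip_ib_i\Big\|_{H_\tau^{-1}}+\tfrac{\nu U}2\beta^2\big\|H_\tau^{-1/2}Q(\mathbf x)H_\tau^{-1/2}\big\|.$$

After the warm-up, $\mathbf x_\tau$ maximizes $\hat r_\tau+\Gamma_\tau$ over $\mathcal X^K$, where

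$$\hat r_\tau(\mathbf x)=\sum_i\mu(b_i^\top\theta_\tau),\qquad\Gamma_\tau=\max\{\Gamma_\tau^{\rm SCB},\Gamma_\tau^{\rm safe}\}.$$

**Confidence sets.** Let $\Omega$ be the event that $\|\theta-\theta^*\|_H\le\beta$ for every pair $(\theta,H)$ held by the estimator, including those computed partway through a block. Ann et al. take the bound on $\mathbb P(\Omega)$ from Zhang et al. (2025, Theorem 1). It concerns only the estimator and does not involve memory or blocks. For completeness, Appendix B proves the following version.

**Proposition 2 (after Zhang et al., 2025).** We have $\mathbb P(\Omega)\ge1-1/T$ if

$$\eta=2(1+\nu S),\qquad\lambda=R^2\max\{d\phi\eta\nu^2,\ 6\eta^2U\},\qquad\beta^2=\lambda C_\theta^2+2\phi\eta\log T+8\phi\eta^2D.$$

Thus $\lambda\asymp d$ and $\beta=\widetilde O(\sqrt d)$, as in Ann et al. Remark 3 covers the step size $1+\nu S$ named in their appendix. The theorem below applies to either choice.

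#### 3.2.2 Regret Bound

**Theorem 1 (Regret of GLBM-SCB).** Suppose that Assumptions 1–3 hold and that the inputs satisfy $\mathbb P(\Omega)\ge1-1/T$. Let $\omega=\beta R\min\{\lambda^{-1/2},\sqrt{\kappa d/L}\}$. Then

$$\mathrm{Reg}_T\le\rho(K\tau_{\rm warm}+mN+K+1)+4\beta\sqrt{UTD}+2UL\omega(2+\nu\omega)D+18\nu U\kappa\beta^2D.\tag{4}$$

In particular, if $\lambda\asymp d$ and $\beta=\widetilde O(\sqrt d)$, as in Proposition 2, and $L=\lfloor\sqrt{mT}\rfloor-m\ge1$, then

$$\mathrm{Reg}_T=\widetilde O\Big((m+L)\tau_{\rm warm}+\sqrt{mT}+d\sqrt T+\sqrt\kappa\,d^2m^{1/4}T^{1/4}+\kappa d^2\Big).\tag{5}$$

When $\tau_{\rm warm}=\widetilde O(1)$, the first term is absorbed by the second.

**Discussion of Theorem 1.** Equation (5) and the sentence after it are the formal version of Theorem 2 of Ann et al., as stated in their appendix.

Their main text omits the warm-up term, but it cannot be dropped in general, as Liu and Jia (2026) also note. For example, take $d=2$, $\gamma=0$, $\mu(z)=z$ and $\mathcal X=\{\pm e_1\}$. If $L>2\lambda$, condition (3) never holds. The algorithm then plays the same blocks for $\theta^*=e_1$ and $\theta^*=-e_1$, so one of the two regrets is at least $NK\ge T/2$.

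Our proof also closes a small gap. The original bound on the safety correction contains $\nu UR^2\beta^2\kappa d^2$, which has order $\kappa d^3$ but is recorded as $\widetilde O(\kappa d^2)$. The extra factor $d$ also appears in Table 1 of Liu and Jia. Keeping both entries of the minimum in $\omega$ gives the exponent originally claimed.

#### 3.2.3 Regret Analysis

*Proof of Theorem 1.* Work on $\Omega$ and fix a block $\tau>\tau_{\rm warm}$.

**Optimism.** Let $\delta=\theta^*-\theta_\tau$, so that $\|\delta\|_{H_\tau}\le\beta$. For any block $\mathbf x$, Taylor's theorem and (1) give

$$|\tilde r(\mathbf x)-\hat r_\tau(\mathbf x)|\le\Big|\sum_ip_ib_i^\top\delta\Big|+\tfrac{\nu U}2\,\delta^\top Q(\mathbf x)\delta\le\Gamma^{\rm safe}_\tau(\mathbf x)\le\Gamma_\tau(\mathbf x).$$

Since $\mathbf x_\tau$ maximizes $\hat r_\tau+\Gamma_\tau$, it follows that $\Delta_\tau\le2\Gamma_\tau(\mathbf x_\tau)$.

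From now on, $b_i$, $p_i^+$ and $w_i$ refer to the played block. Let $W=\sum_if(p_i^+,w_i)$. The triangle inequality, applied to both norms, gives $\Gamma_\tau^{\rm safe}(\mathbf x_\tau)\le\sum_i f(p_i,w_i)\le W$. Dropping the negative sum and using $\underline H_i\succeq H_\tau$ gives $\Gamma_\tau^{\rm SCB}(\mathbf x_\tau)\le2W$. Hence

$$\Delta_\tau\le4W.\tag{6}$$

**Bounding $W$ by the information gained.** Let $\theta_i'$ be the estimate produced by observation $i$ of this block, and let $a_i=\dot\mu(b_i^\top\theta_i')$. By (2), $H_{\tau+1}-H_\tau=\sum_ia_ib_ib_i^\top$. With $s_\tau$ as in Lemma 1, this means

$$\sum_ia_iw_i^2=\beta^2s_\tau.$$

The matrices in (2) only increase, so both $\theta_i'$ and $\theta_\tau$ lie within $\beta$ of $\theta^*$ in the $H_\tau$-norm. Every point of $\mathcal C_\tau$ is therefore within $4\beta$ of $\theta_i'$, and (1) gives $p_i^+\le a_i+4\nu Uw_i$. By Cauchy–Schwarz and $1/\kappa\le a_i\le U$,

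$$W\le\sum_ia_iw_i+\tfrac92\nu U\sum_iw_i^2\le\beta\sqrt{ULs_\tau}+\tfrac92\nu U\kappa\beta^2s_\tau.\tag{7}$$

**Bounding $W$ by the warm-up.** Every weight in (2) is at least $1/\kappa$, and $\kappa\ge1$. So (3) gives $H_\tau\succeq\frac L{\kappa d}I$. Also $H_\tau\succeq\lambda I$. Hence $w_i\le\omega$ for all $i$, and

$$W\le Lf(U,\omega)=\tfrac12UL\omega(2+\nu\omega).\tag{8}$$

**Summing over blocks.** By (6)–(8),

$$\Delta_\tau\le\min\Big\{4\beta\sqrt{UL}\,\sqrt{s_\tau}+18\nu U\kappa\beta^2s_\tau,\ \ 2UL\omega(2+\nu\omega)\Big\}.$$

Since $NL\le T$, Lemma 1 bounds $\sum_{\tau>\tau_{\rm warm}}\Delta_\tau$ by the last three terms of (4). The warm-up blocks contribute at most $\rho K\tau_{\rm warm}$. The complement of $\Omega$ contributes at most $\rho T\cdot T^{-1}=\rho$ in expectation. Proposition 1 now gives (4).

For (5), we have $mN+K\le3\sqrt{mT}$ and $D=\widetilde O(d)$. The two entries in the definition of $\omega$ give $\omega=\widetilde O(1)$ and $L\omega=\widetilde O(d\sqrt{\kappa L})$. Substitute these into (4) and use $L\le\sqrt{mT}$. ∎

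**Remark 1 (Shrinking is not needed for the rate).** The proof uses two properties of the bonus: it dominates $|\tilde r-\hat r_\tau|$, and it is at most $2W$ on the played block. Both hold for $\Gamma^{\rm safe}_\tau$ alone and for the ordinary bonus $\sum_if(p_i,w_i)$. Either choice satisfies (4), and neither requires computing $p_i^\pm$ or $\underline H_i$.

## 4. Conclusion

The regret bound of GLBM-SCB follows from two estimates on a single block. A block that adds little information has small regret. Only $\widetilde O(d)$ blocks add much information, and after the warm-up each of them costs $\widetilde O(d\sqrt{\kappa L})$. These blocks account for the term $\sqrt\kappa\,d^2m^{1/4}T^{1/4}$.

## References

- Abbasi-Yadkori, Y., Pál, D., and Szepesvári, C. Improved algorithms for linear stochastic bandits. *NeurIPS*, 2011.
- Abeille, M., Faury, L., and Calauzènes, C. Instance-wise minimax-optimal algorithms for logistic bandits. *AISTATS*, 2021.
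- Ann, H., Choi, H., Hwang, T., Shin, Y., Cheong, H., and Oh, M. Generalized linear bandits with memory. *ICML*, 2026. arXiv:2608.15848.
- Chan, J., Pacchiano, A., Tripuraneni, N., Song, Y. S., Bartlett, P., and Jordan, M. I. Parallelizing contextual bandits. arXiv:2105.10590, 2021.
- Clerici, G., Laforgue, P., and Cesa-Bianchi, N. Linear bandits with memory. *TMLR*, 2024. arXiv:2302.08345.
- Desautels, T., Krause, A., and Burdick, J. W. Parallelizing exploration-exploitation tradeoffs in Gaussian process bandit optimization. *JMLR*, 2014.
- Faury, L., Abeille, M., Calauzènes, C., and Fercoq, O. Improved optimistic algorithms for logistic bandits. *ICML*, 2020.
- Jin, R., Simchi-Levi, D., Wang, L., Wang, X., and Yang, S. Shrinking the upper confidence bound: A dynamic product selection problem for urban warehouses. *Management Science*, 2021.
- Liu, J. and Jia, H. Bellman-centric learning: Near-optimal regret for linear bandits with memory. arXiv:2610.05659, 2026.
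- Ruan, Y., Yang, J., and Zhou, Y. Linear bandits with limited adaptivity and learning distributional optimal design. *STOC*, 2021. arXiv:2007.01980.
- Takemura, K., Ito, S., Hatano, D., Sumita, H., Fukunaga, T., Kakimura, N., and Kawarabayashi, K. Near-optimal regret bounds for contextual combinatorial semi-bandits with linear payoff functions. *AAAI*, 2021. arXiv:2101.07957.
- Zhang, Y.-J., Xu, S.-A., Zhao, P., and Sugiyama, M. Generalized linear bandits: Almost optimal regret with one-pass update. *NeurIPS*, 2025. arXiv:2507.11847.

## Appendix A. Related Work

**Bandits with memory.** The block reduction is due to Clerici et al. (2024). The algorithm and its rate are due to Ann et al. (2026). We keep two elementary steps from their proof: the Taylor bound that justifies $\Gamma^{\rm safe}_\tau$, and the comparison of slopes over $\mathcal C_\tau$. We replace their treatment of the cumulative shrunken widths and the safety correction.

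Liu and Jia (2026) prove a bound of $\widetilde O(dm+d\sqrt T+\kappa d^2)$ with no warm-up, which is stronger for long horizons. Their approach uses discounted value functions, a span bound, a Bellman regret decomposition, nested likelihood confidence sets, and switching rules for two information matrices. It concerns a different algorithm, and its rate does not dominate (5) in every regime. For example, if $m=d^4$, $T=d^5$ and $\kappa,\tau_{\rm warm}=O(1)$, then (5) is $\widetilde O(d^{9/2})$ while $dm=T$.

**Generalized linear bandits.** Confining $\kappa$ to a second-order term by expanding the link function goes back to Faury et al. (2020). The estimator and the mix-loss argument of Appendix B are those of Zhang et al. (2025). We carry that argument out on the scalar $b^\top\theta$. The self-concordance bound (11) is standard; see Abeille et al. (2021).

**Batched and combinatorial bandits.** The first claim of Lemma 1 is the elliptical potential lemma (Abbasi-Yadkori et al., 2011) with matrix increments. The step $\det(I+P)\ge1+\operatorname{tr}P$ is used in the same way by Ruan et al. (2021). Takemura et al. (2021) and Chan et al. (2021) obtain an additive cost of batching by treating the few highly uncertain actions or batches separately. Desautels et al. (2014) use an initial exploration phase to control the effect of batching.

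## Appendix B. Proof of Proposition 2

Number the scored observations $t=1,\dots,NL$. In this appendix, $(\theta_t,H_t)$ denotes the pair held before observation $t$, and $\Phi_t=\|\theta_t-\theta^*\|_{H_t}^2$. An observation with zero feature changes nothing, so we skip it. For an observation $(b,y)$, put $\ell(\zeta)=\psi(\zeta)-y\zeta$ and

$$z=b^\top\theta_t,\quad z'=b^\top\theta_{t+1},\quad z^*=b^\top\theta^*,\quad u=z'-z^*,\quad v=z'-z,\quad a=\dot\mu(z'),\quad q=\|b\|^2_{H_t^{-1}}.$$

Then $|u|\le2S$ and $q\le R^2/\lambda$. Assumption 3 gives $ae^{-\nu|r|}\le\dot\mu(z'+r)\le ae^{\nu|r|}$ for all real $r$.

**One update.** The first-order optimality condition for (2), tested at $\theta^*$, is

$$\langle H_t(\theta_{t+1}-\theta_t),\theta_{t+1}-\theta^*\rangle\le-u\big(\eta\dot\ell(z)+\dot\mu(z)v\big)=-\eta\dot\ell(z')u+u\varepsilon,$$

where $\varepsilon=\eta(\mu(z')-\mu(z))-\dot\mu(z)v$. Twice the left side equals $\Phi_{t+1}-au^2-\Phi_t+\|\theta_{t+1}-\theta_t\|_{H_t}^2$, and the last term is at least $v^2/q$. Thus

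$$\Phi_{t+1}-\Phi_t\le au^2-v^2/q-2\eta\dot\ell(z')u+2u\varepsilon.\tag{9}$$

Both terms in the difference defining $\varepsilon$ have the sign of $v$. By (1), each has size at most $\eta|v|(a+\nu U|v|)$, so $|\varepsilon|$ obeys the same bound. Using $4\nu S\le2\eta$ and $6\eta^2Uq\le1$,

$$2u\varepsilon\le2\eta a|uv|+4\eta\nu SUv^2\le au^2+3\eta^2Uv^2\le au^2+\frac{v^2}{2q}.\tag{10}$$

Taylor's formula and $e^{-r}\ge1-r$ give

$$\ell(z^*)-\ell(z')+\dot\ell(z')u\ge au^2\int_0^1(1-r)^{1+\nu|u|}\,dr\ge\frac{au^2}{2+2\nu S}.\tag{11}$$

Since $\eta=2+2\nu S$, substituting (10) and (11) into (9) yields

$$\Phi_{t+1}-\Phi_t\le2\eta\big(\ell(z^*)-\ell(z')\big)-\frac{v^2}{2q}.\tag{12}$$

**A mixture of likelihood ratios.** Let $\xi\sim\mathcal N(0,\sigma^2)$ with $\sigma^2=2\phi\eta q$, and define

$$E_t=\mathbb E_\xi\exp\big((\ell(z^*)-\ell(z+\xi))/\phi\big).$$

The quantities $z$, $z^*$ and $\sigma$ are determined before $y$ is drawn, and for each $\xi$ the integrand is a likelihood ratio. So $E_t$ has conditional mean one. Shifting the Gaussian by $v$ and applying Jensen's inequality gives

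$$\log E_t=\log\mathbb E_\xi\exp\Big(\frac{\ell(z^*)-\ell(z'+\xi)}\phi-\frac{2v\xi+v^2}{2\sigma^2}\Big)\ge\frac{\ell(z^*)-\mathbb E_\xi\ell(z'+\xi)}\phi-\frac{v^2}{2\sigma^2}.$$

Next, integrate the bound $\ddot\ell(z'+r)\le2a\cosh(\nu r)$ twice. Since $\nu^2\sigma^2/2\le1$ by the choice of $\lambda$,

$$\mathbb E_\xi\ell(z'+\xi)-\ell(z')\le\frac{2a}{\nu^2}\big(e^{\nu^2\sigma^2/2}-1\big)\le2a\sigma^2.$$

Combining the last two displays with (12),

$$\Phi_{t+1}-\Phi_t\le2\phi\eta\log E_t+8\phi\eta^2aq.\tag{13}$$

**Summation.** The running product of the $E_t$ is a nonnegative martingale of mean one. By Ville's maximal inequality, it never exceeds $T$, with probability at least $1-1/T$. Also $aq=\operatorname{tr}(H_t^{-1}(H_{t+1}-H_t))\le1$, so Lemma 1 bounds the sum of the terms $aq$ by $D$. Finally, $\Phi_1\le\lambda C_\theta^2$. On the event above, summing (13) gives $\Phi_t\le\beta^2$ for every $t$. ∎

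**Remark 2.** Zhang et al. (2025) multiply the term $\dot\mu(b^\top\theta)bb^\top$ in (2) by $\eta$, whereas Ann et al. print it with factor one. The proof above holds for any factor in $[0,\eta]$, because the bound on $|\varepsilon|$ is unchanged.

**Remark 3.** One may keep the value of $\lambda$ in Proposition 2 and use the step size $\eta=1+\nu S$. In that case, bound $2\eta a|uv|$ by $v^2/(4q)+16\eta^2S^2Uaq$, so that (10) becomes $2u\varepsilon\le v^2/(2q)+16\eta^2S^2Uaq$. Inequality (11) cancels the single term $au^2$ in (9), and the proof goes through with $16\eta^2S^2UD$ added to $\beta^2$. The radius is still $\widetilde O(\sqrt d)$.
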